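# Optimal Values and Semidefinite Bounds for Large Random Single-Row Facility Layout Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to second order, the optimal value and the semidefinite programming (SDP) bound of a random single-row facility layout problem (SRFLP). The weights are independent and identically distributed sub-Gaussian variables with positive mean and unit variance, and the lengths are bounded and have an atomless limiting distribution. With $n$ facilities, the optimum is $Z-\frac14(P+o(1))n^{5/2}$ and the bound is $Z-\frac14(S+o(1))n^{5/2}$. Here $Z$ is an explicit function of the data, $S$ is an explicit integral, and $P$ is the ground state energy of a spin glass. We prove that $P_*S\le P\le\sqrt{2/\pi}\,S$, where $P_*\approx0.763$ is the Sherrington–Kirkpatrick constant, so the relative gap has exact order $n^{-1/2}$. The leading term of the gap is unchanged by the triangle inequalities, by all valid inequalities on $n^{1/2-\varepsilon}$ rows of the matrix variable, and by branching on its entries with $2^{o(n)}$ nodes. For Gaussian weights it is also unchanged by $n^\delta$ levels of the Lasserre hierarchy, for some $\delta>0$. For equal lengths we prove that the gap has the same order, with or without triangle inequalities.

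**Key words:** Single-Row Facility Layout, Semidefinite Optimization, Average-Case Analysis, Spin Glasses, Lasserre Hierarchy.

## 1 Introduction

In the single-row facility layout problem (SRFLP), $n$ facilities of lengths $\ell_1,\dots,\ell_n$ are placed side by side on a line. Each pair $i,j$ pays a weight $c_{ij}$ times the distance between the two centers, and we seek an order of least total cost. The case of equal lengths is the minimum linear arrangement problem. It can be approximated within $O(\sqrt{\log n})$ [13], and it is NP-hard to approximate within any constant factor [6].

Computational experience is much better than the worst case suggests. The semidefinite programming (SDP) relaxation of Anjos, Kennings and Vannelli [3] gives gaps of a few percent on random instances. Anjos and Vannelli [4] added triangle inequalities and closed the gap on all their instances, which have up to 30 facilities. They also reported that branching helps little. Hungerländer and Rendl [12] later reached 42 facilities, and Amaral [2] developed a competing linear programming approach. These experiments leave two questions open. Why is the SDP bound so good? Will cutting planes continue to close the gap as $n$ grows?

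Classical results on random instances show that all solutions of certain assignment and layout problems have asymptotically the same cost [7, 10]. This does not happen here. For uniformly distributed lengths, the average layout costs a third more than the optimum. Finer results are known for cut problems. Dembo, Montanari and Sen [9] expressed the extremal cuts of random graphs through the Sherrington–Kirkpatrick (SK) spin glass, Montanari and Sen [17] found the corresponding SDP value, and Ghosh et al. [11] proved that $n^\delta$ levels of the Lasserre hierarchy do not improve that value for the SK model. We know of no comparable result for the SRFLP.

We answer both questions for independent, identically distributed sub-Gaussian weights and bounded lengths with an atomless limiting distribution. We show that the equations of the relaxation force every near-optimal matrix to place short facilities inside long ones. Each facility then only has to choose a side. These $n$ choices form a spin glass with unequal variances, which we analyze together with its relaxations. The relative gap turns out to be asymptotic to a positive constant times $n^{-1/2}$. Thus it tends to zero, but with high probability it is not zero, and local cutting planes and subexponential branching remove only a vanishing fraction of it.

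Section 2 defines the relaxations and the model. Section 3 reduces the SRFLP and its relaxation to problems in $n$ signs or $n$ unit vectors, and Section 4 solves these problems asymptotically. Section 5 derives the main theorems. It also shows that local inequalities without the semidefinite constraint leave a constant gap, and it treats equal lengths.

## 2 The SDP Relaxations of the SRFLP and the Random Model

Let $R_{ij}=1$ if facility $i$ lies to the right of facility $j$, and let $R_{ji}=-R_{ij}$. The layouts correspond to the solutions of [3, 4]

$$R_{ij}^2=1,\qquad R_{ij}R_{ik}+R_{ji}R_{jk}+R_{ki}R_{kj}=1\qquad(i,j,k\text{ distinct}).\tag{1}$$

The matrix of a layout has entries $X_{ij,kl}=R_{ij}R_{kl}$ for $i<j$ and $k<l$. We use the convention that reversing a pair changes the sign of an entry. Put $B_k(i,j)=(1-X_{ki,kj})/2$, which for a layout indicates that $k$ lies between $i$ and $j$. The second equation in (1) becomes

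$$B_i(j,k)+B_j(i,k)+B_k(i,j)=1,\tag{2}$$

and the cost is

$$f(X)=\sum_{i<j}c_{ij}\Big[\frac{\ell_i+\ell_j}2+\sum_{k\ne i,j}\ell_kB_k(i,j)\Big].$$

We write $z^*$ for the optimal cost and $z(\mathcal X)$ for the minimum of $f$ over a set $\mathcal X$. We consider the following sets.

- $\mathcal X_n$ consists of the matrices $X\succeq0$ with unit diagonal that satisfy (2). Each is the Gram matrix of unit vectors $v_{ij}=-v_{ji}$. Adding all triangle inequalities gives the relaxation $\mathcal X_n^\triangle$ of [4].
- $\mathcal L_n^k$ consists of the symmetric matrices in which every principal submatrix of order at most $k$ is a convex combination of the corresponding submatrices of layouts. It imposes every valid linear inequality supported on $k$ rows and the same columns. We put $\mathcal X_n^k=\mathcal X_n\cap\mathcal L_n^k$. In particular $\mathcal X_n^3\subseteq\mathcal X_n^\triangle$, and $\mathcal X_n^6$ satisfies all pentagonal and hexagonal inequalities.
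- $\mathrm{Las}_n^t$ is level $t$ of the Lasserre hierarchy [15] for (1). A *level-$t$ functional* for a system of quadratic equations is a linear map $\tilde{\mathbb E}$ on polynomials of degree at most $2t$ that sends $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the equations. The set $\mathrm{Las}_n^t\subseteq\mathcal X_n$ consists of the matrices $(\tilde{\mathbb E}R_{ij}R_{kl})$.

Except in Section 5.4, we make two assumptions.

**(A1)** The lengths $0<\ell_1\le\dots\le\ell_n\le1$ are deterministic and may depend on $n$. Their empirical distribution converges weakly to a distribution $\nu$ without atoms.

**(A2)** We have $c_{ij}=\mu+g_{ij}$, where the $g_{ij}$, $i<j$, are independent samples from a fixed sub-Gaussian law with mean $0$ and variance $1$. The mean $\mu>0$ may depend on $n$, provided that $\mu\sqrt n\to\infty$ and $\mu/\sqrt n\to0$.

Lengths sampled from $\nu$, independently of each other and of the weights, satisfy (A1) almost surely after sorting. After scaling, (A2) covers every bounded, nonnegative, nonconstant weight distribution. We speak of the *Gaussian case* when the $g_{ij}$ are standard normal. In that case the choice $\mu=3\sqrt{\log n}$ makes all weights positive with high probability.

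Let $Q$ be the quantile function of $\nu$, and define

$$\Lambda(r)=\int_0^rQ(s)\,ds,\qquad V(r)=\int_0^1\Lambda(\min(r,s))^2\,ds,\qquad S=2\int_0^1\sqrt{V(r)}\,dr.\tag{3}$$

The abbreviation w.h.p. means with probability tending to one, and $o(\cdot)$ is understood in probability. We write $\|\cdot\|$ for the operator norm and $\langle H,Y\rangle=\operatorname{tr}HY$. Let $G=(g_{ij})$ be symmetric with zero diagonal, and let $G^+$ be its upper triangle.

The standard probabilistic tools that we use can be found in [20]. In particular, a symmetric or triangular matrix with entries $a_{ij}g_{ij}$, where the $a_{ij}$ are deterministic and $|a_{ij}|\le\alpha$, has norm $O(\alpha\sqrt n)$ w.h.p. and in expectation. We also use repeatedly that, for any matrix $H$ and vectors $p_i,p_j'$,

$$\Big|\sum_{i,j}H_{ij}\langle p_i,p_j'\rangle\Big|\le\|H\|\Big(\sum_i|p_i|^2\Big)^{1/2}\Big(\sum_j|p_j'|^2\Big)^{1/2}.\tag{4}$$

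## 3 Reduction from $\mathcal X_n$ to $\mathcal E_n$

When all weights are equal, it is classical that an optimal order puts short facilities in the middle and long ones at the ends [14]. Our first lemma is a sum-of-squares form of this fact that holds on all of $\mathcal X_n$. For $X\in\mathcal X_n$ with vectors $v_{ij}$, define

$$\Delta_m=\frac14\sum_{a\le m}\Big|\sum_{c>m}v_{ca}\Big|^2+\frac14\sum_{c>m}\ \sum_{a<b\le m}|v_{ca}-v_{cb}|^2,\qquad\Delta(X)=\sum_{m=1}^{n-1}(\ell_{m+1}-\ell_m)\Delta_m.$$

Set $v_{ii}=0$, let $\phi_i$ be the concatenation of the vectors $\sqrt{\ell_k}\,v_{ik}$ for $k=1,\dots,n$, and put

$$N(X)=\sum_{i<j}g_{ij}\langle\phi_i,\phi_j\rangle.$$

Then $\Delta(X)\ge0$, and $|N(X)|\le\|G\|n^2/2$ by (4).

**Lemma 1** *There is a number $C_0$, depending only on the data, such that $f(X)=C_0+\mu\Delta(X)-N(X)/2$ for all $X\in\mathcal X_n$.*

**Proof:** The terms of $f$ containing the $g_{ij}$ sum to a constant minus $N(X)/2$. The others sum to a constant plus $\mu\sum_k\ell_k\beta_k$, where $\beta_k$ is the sum of $B_k(i,j)$ over all pairs not containing $k$. With $\ell_0=0$,

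$$\sum_k\ell_k\beta_k=\sum_{m=0}^{n-1}(\ell_{m+1}-\ell_m)\sum_{k>m}\beta_k.$$

Consider the contribution of a triple $a<b<c$ to $\sum_{k>m}\beta_k$. If $a>m$, it is $1$ by (2). If $a\le m<b$, it is $1-B_a(b,c)=(1+\langle v_{ba},v_{ca}\rangle)/2$. If $b\le m<c$, it is $B_c(a,b)=|v_{ca}-v_{cb}|^2/4$. Hence $\sum_{k>m}\beta_k$ equals a constant plus $\Delta_m$, and $\Delta_0=0$. ∎

For $x\in\{\pm1\}^n$, build a layout by taking the facilities in the order $1,\dots,n$ and appending facility $i$ at the right end if $x_i=1$ and at the left end otherwise. We call these layouts *nested*. They are given by the linear substitution

$$R_{ij}=x_i\qquad(i>j).\tag{5}$$

For a symmetric $n\times n$ matrix $Y$ with unit diagonal, define $X(Y)_{ij,kl}=Y_{jl}$ for $i<j$ and $k<l$. The nested layouts have matrices $X(xx^T)$. For $a<b<c$, the matrix $X(Y)$ has

$$B_a(b,c)=\frac{1-Y_{bc}}2,\qquad B_b(a,c)=\frac{1+Y_{bc}}2,\qquad B_c(a,b)=0.\tag{6}$$

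Let $\mathcal E_n$ be the set of Gram matrices of unit vectors $y_1,\dots,y_n$. If $Y\in\mathcal E_n$, then $X(Y)\in\mathcal X_n$, with vectors $v_{ij}=y_i$ for $i>j$.

Our reference value is $Z=f(X(I))$, the average cost of a nested layout. We put

$$\operatorname{gain}(X)=\frac{4(Z-f(X))}{n^{5/2}}=\frac{2\big(N(X)-N(X(I))\big)-4\mu\big(\Delta(X)-\Delta(X(I))\big)}{n^{5/2}}.\tag{7}$$

Define the symmetric matrix $J$ with zero diagonal by

$$J_{ij}=\frac{\lambda_{\min(i,j)}\,g_{ij}}{\sqrt n},\qquad\lambda_i=\frac{\ell_1+\dots+\ell_{i-1}}n.$$

The *imbalance* of $Y\in\mathcal E_n$ is $\operatorname{imb}(Y)=\max_k|y_1+\dots+y_k|$. Fix a sequence $\tau\to\infty$ with $\tau=o(\sqrt n)$ and $\mu\tau^2=o(\sqrt n)$. We call $Y$ *balanced* if $\operatorname{imb}(Y)\le\tau\sqrt n$.

**Lemma 2** *Every $Y\in\mathcal E_n$ satisfies $\Delta(X(Y))\le n\operatorname{imb}(Y)^2$. W.h.p., uniformly in $Y\in\mathcal E_n$,*

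$$N(X(Y))-N(X(I))=\tfrac12n^{3/2}\langle J,Y\rangle+O\big(n^{3/2}\operatorname{imb}(Y)\big).$$

*In particular, $\operatorname{gain}(X(Y))=\langle J,Y\rangle/n+o(1)$ uniformly over balanced $Y$.*

**Proof:** For $X(Y)$ we have $\Delta_m=\frac m4|\sum_{c>m}y_c|^2\le n\operatorname{imb}(Y)^2$, which gives the first claim. Let $s_k=\sum_{b\le k}\ell_by_b$. Summation by parts gives $|s_k|\le2\operatorname{imb}(Y)$. For $i<j$,

$$\langle\phi_i,\phi_j\rangle=n\lambda_iY_{ij}+\langle s_i-s_{j-1},y_j\rangle+\sum_{k>j}\ell_k.$$

The first two terms vanish when $Y=I$, and the third does not depend on $Y$. By (4), each of $\sum_{i<j}g_{ij}\langle s_i,y_j\rangle$ and $\sum_{i<j}g_{ij}\langle s_{j-1},y_j\rangle$ is at most $2\|G^+\|n\operatorname{imb}(Y)$ in absolute value. This proves the second claim. The last follows from (7) and $\operatorname{imb}(I)=\sqrt n$. ∎

The next lemma shows that nothing is lost by restricting to matrices of the form $X(Y)$.

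**Lemma 3** *Let $\varepsilon>0$. W.h.p. the following statements hold.*

*(i) Every $X\in\mathcal X_n$ has $\operatorname{gain}(X)\le\max_{Y\in\mathcal E_n}\langle J,Y\rangle/n+\varepsilon$.*

*(ii) Every layout has gain at most $\max_{x\in\{\pm1\}^n}x^TJx/n+\varepsilon$.*

*(iii) Every layout of cost at most $Z$ agrees with some nested layout on all but $\varepsilon n^2$ pairs.*

**Proof:** Both maxima are nonnegative, so we may assume $\operatorname{gain}(X)\ge0$. Then (7) gives $\mu\Delta(X)\le\mu n^2+O(n^{5/2})$. Hence $\Delta(X)=o(n^3)$, uniformly in $X$.

Fix an integer $h$. Below, the constants in $O(\cdot)$ do not depend on $h$. Since $\nu$ has no atoms, $Q$ is strictly increasing. For each $t=1,\dots,h-1$, the sum of $\ell_{m+1}-\ell_m$ over $tn/h\le m<(t+1)n/h$ is therefore bounded away from zero for large $n$. So this range contains an index $m_t$ with $\Delta_{m_t}=o(n^3)$. Put $m_0=0$ and $m_h=n$, and note that $\Delta_n=0$.

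For $1\le t<h$ and $a\le m_t$, consider

$$E_t(a)=\sum_{c>m_t}\sum_{b\le m_t}|v_{ca}-v_{cb}|^2+\Big|\sum_{c>m_t}v_{ca}\Big|^2+\Big|\sum_{c>m_{t+1}}v_{ca}\Big|^2.$$

The sum of $E_t(a)$ over $a\le m_t$ is at most $8\Delta_{m_t}+4\Delta_{m_{t+1}}$. As $m_t\ge n/h$, some $a_t\le m_t$ has $E_t(a_t)=o(n^2)$. Set $y_c=v_{ca_t}$ for $m_t<c\le m_{t+1}$, and $y_c=v_{21}$ for $c\le m_1$. Let $Y$ be the Gram matrix of these vectors.

Each interval $(m_t,m_{t+1}]$ has at most $2n/h$ elements, so only $O(n^2/h)$ pairs lie in a common interval. The first term of $E_t(a_t)$ controls the other pairs, and we get

$$\sum_{b<c}|v_{cb}-y_c|^2=O(n^2/h).\tag{8}$$

The last two terms of $E_t(a_t)$ show that the $y_c$ sum to a vector of length $o(n)$ over every interval but the first. Thus $\operatorname{imb}(Y)=O(n/h)$.

By (4) and (8), $|N(X)-N(X(Y))|=O(n^{5/2}h^{-1/2})$. Using $\Delta(X)\ge0$ and Lemma 2 in (7), we obtain

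$$\operatorname{gain}(X)\le\langle J,Y\rangle/n+O(h^{-1/2})+o(1).$$

Taking $h$ large proves (i). For a layout the $v_{ij}$ are the scalars $R_{ij}$, so $Y=xx^T$ for a sign vector $x$. This proves (ii), and (8) proves (iii). ∎

Finally, we need a condition under which $X(Y)$ satisfies all local inequalities.

**Lemma 4** *If $Y$ is symmetric with unit diagonal and $|Y_{ij}|\le1/(2k)$ for $i\ne j$, then $X(Y)\in\mathcal L_n^k$.*

**Proof:** A principal submatrix of $X(Y)$ of order $k$ involves at most $k$ indices of $Y$. On these indices the matrix $(\sin(\pi Y_{ij}/2))$ has unit diagonal and is diagonally dominant, so it is the covariance matrix of a centered Gaussian vector. By the arcsine formula, the signs $x_i$ of that vector satisfy $\mathbb Ex_ix_j=Y_{ij}$. Extending them arbitrarily gives the required distribution of nested layouts. ∎

## 4 Quadratic Optimization with the Matrix $J$

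By (A1), $\max_i|\lambda_i-\Lambda(i/n)|\to0$. In this section we use only this fact, and that $\Lambda$ is nondecreasing, $1$-Lipschitz, at most $1$, and positive on $(0,1]$. The results therefore also hold when $\lambda_i\equiv1$ and $\Lambda\equiv1$, in which case $S=2$.

### 4.1 Comparison Lemmas

Split $\{1,\dots,n\}$ into $h$ consecutive blocks of size $n/h+O(1)$. For $i$ in block $s$ and $j$ in block $t$, put

$$\sigma_{ij}=\Lambda(\min(s,t)/h),\qquad J^h_{ij}=\frac{\sigma_{ij}g_{ij}}{\sqrt n},\qquad V_i=\frac1n\sum_j\sigma_{ij}^2.$$

For large $n$ we have $\|J-J^h\|=O(1/h)$ w.h.p. and in expectation. Replacing $J$ by $J^h$ thus changes $\langle J,Y\rangle$ by $O(n/h)$ for all $Y\in\mathcal E_n$. For fixed $h$, the $V_i$ are bounded away from zero, and $\frac2n\sum_i\sqrt{V_i}$ converges to a number $S_h$. Moreover $S_h\to S$ as $h\to\infty$. The matrix $(\sigma_{ij}^2)$ is positive semidefinite, because its entries are a nonnegative nondecreasing function of $\min(i,j)$.

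In the Gaussian case, let $\tilde J$ be $J^h$ with independent diagonal entries $N(0,2\sigma_{ii}^2/n)$ added. Then $\|\tilde J-J^h\|=o(1)$, and the law of $\tilde J$ is invariant under conjugation by block-diagonal orthogonal matrices.

We begin with the usual universality argument for spin glasses [8].

**Lemma 5** *Let $\mathcal Y\subseteq\mathcal E_n$ be a nonempty deterministic set of at most $e^{Cn}$ matrices, and let $F=\max_{Y\in\mathcal Y}\langle J,Y\rangle$. Then $\operatorname{Var}F=O(n)$, and $\mathbb EF$ differs from its value in the Gaussian case by $O((C+1)n^{5/6})$.*

**Proof:** The function $F$ is $(2/\sqrt n)$-Lipschitz in each $g_{ij}$, so the Efron–Stein inequality gives the variance bound. The function $\beta^{-1}\log\sum_{Y}e^{\beta\langle J,Y\rangle}$ is within $Cn/\beta$ of $F$, and its third derivative in each $g_{ij}$ is $O(\beta^2n^{-3/2})$. Replace the $g_{ij}$ by Gaussians one at a time. The first two moments agree, so by Taylor's theorem the expectation changes by $O(\beta^2n^{1/2})$ in total. Take $\beta=n^{1/6}$. ∎

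**Lemma 6** *Let $\mathcal Y\subseteq\mathcal E_n$ be nonempty, compact, and invariant under $Y\mapsto DYD$ for all diagonal sign matrices $D$. In the Gaussian case, w.h.p. the maximum of $\langle J,Y\rangle$ over $\mathcal Y$ is attained at a balanced matrix.*

**Proof:** Let $Y^*(J)$ be the lexicographically least maximizer, and let $D$ be uniformly random and independent of $J$. The matrix $Y=DY^*(DJD)D$ is also a maximizer for $J$. Since $DJD$ is independent of $D$, the matrix $Y$ is the Gram matrix of unit vectors multiplied by independent fair signs. Doob's inequality gives $\mathbb E\operatorname{imb}(Y)^2\le4n$, and Markov's inequality completes the proof. ∎

**Lemma 7** *Let $\rho\in\mathbb R^n$ be constant on blocks. Let $\Sigma$ be a set of vectors $z$ such that, on each block, the mean of the $z_i^2$ is the value of $\rho$. Put $u_i=\frac1n\sum_j\sigma_{ij}^2\rho_j$, and let the $\gamma_i$ be independent standard normals. In the Gaussian case,*

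$$\mathbb E\sup_{z\in\Sigma}z^T\tilde Jz\le2\,\mathbb E\sup_{z\in\Sigma}\sum_i\sqrt{u_i}\,\gamma_iz_i.$$

**Proof:** Write $[a,b]=\frac1n\sum_{i,j}\sigma_{ij}^2a_ib_j$. Let $z,z'\in\Sigma$ and $w_i=z_iz_i'$. Between $z$ and $z'$, the increment of $z^T\tilde Jz$ has variance $4[\rho,\rho]-4[w,w]$. That of $2\sum_i\sqrt{u_i}\gamma_iz_i$ has variance $8[\rho,\rho]-8[\rho,w]$. The second exceeds the first by $4[\rho-w,\rho-w]\ge0$, so the Sudakov–Fernique inequality applies. ∎

### 4.2 The Binary Problem

We use the Parisi formula for the multi-species SK model. Its upper bound is due to Barra et al. [5], and its lower bound to Panchenko [18]. In our notation it reads as follows.

For $\beta>0$, let $K$ be the positive semidefinite $h\times h$ matrix with entries $K_{st}=2\beta^2\Lambda(\min(s,t)/h)^2/h$. Take numbers $0<\zeta_0<\dots<\zeta_{r-1}<1$ and vectors $0=q_0\le q_1\le\dots\le q_r=e$ in $\mathbb R^h$, where $e$ is the vector of ones. With independent standard normals $\eta_l$, define for each block $s$

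$$W_r^s=\log\Big(2\cosh\sum_{l=1}^r\eta_l\sqrt{2(Kq_l-Kq_{l-1})_s}\Big),\qquad W_l^s=\frac1{\zeta_l}\log\mathbb E_{\eta_{l+1}}e^{\zeta_lW_{l+1}^s}.$$

Then, in the Gaussian case,

$$\lim_{n\to\infty}\frac1n\mathbb E\log\sum_{x\in\{\pm1\}^n}e^{\beta x^TJ^hx}=\inf_{r,\zeta,q}\frac1h\Big[\sum_sW_0^s-\frac12\sum_{l=0}^{r-1}\zeta_l\big(q_{l+1}^TKq_{l+1}-q_l^TKq_l\big)\Big].\tag{9}$$

Denote this value by $\mathcal P_h(\beta)$. Let $P_*=\lim n^{-3/2}\,\mathbb E\max_x\sum_{i<j}g_{ij}x_ix_j$ be the SK constant, whose numerical value is $0.763\ldots$

**Lemma 8** *The limit*

$$P=\lim_{h\to\infty}\lim_{\beta\to\infty}\mathcal P_h(\beta)/\beta\tag{10}$$

*exists and satisfies $P_*S\le P\le\sqrt{2/\pi}\,S$. Moreover $\max_{x\in\{\pm1\}^n}x^TJx=(P+o(1))n$, and the same holds when $xx^T$ is required to be balanced.*

**Proof:** Consider the Gaussian case first. The logarithm in (9) is within $n\log2$ of $\beta\max_xx^TJ^hx$. Hence $P_h=\lim_\beta\mathcal P_h(\beta)/\beta$ exists and equals $\lim_n\mathbb E\max_xx^TJ^hx/n$. For each $h$, the quantity $\mathbb E\max_xx^TJx/n$ is eventually within $O(1/h)$ of $P_h$. It therefore converges, and its limit is $P=\lim_hP_h$.

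Lemma 5 gives convergence in probability, and Lemma 6 gives the balanced version. Applying Lemma 5 to the set of all $xx^T$ and to its balanced subset extends both statements to general weights.

Lemma 7 with $\Sigma=\{\pm1\}^n$ gives $P_h\le\sqrt{2/\pi}\,S_h$.

For the lower bound, put $\kappa_s=(Ke)_s$. Let $\mathcal F(\kappa)$ be the right-hand side of (9) for a single block with $K=(\kappa)$. Then $\mathcal F(2\beta^2v)/\beta\to2P_*\sqrt v$ as $\beta\to\infty$, for every $v>0$.

For each $s$, the numbers $(Kq_l)_s/\kappa_s$ form an admissible sequence for $\mathcal F(\kappa_s)$, and they produce the same $W_0^s$. The bracket in (9) is therefore at least

$$\sum_s\mathcal F(\kappa_s)-\frac12\sum_{l=0}^{r-1}\zeta_l(D_{l+1}-D_l),\qquad\text{where }D_l=q_l^TKq_l-\sum_s\frac{(Kq_l)_s^2}{\kappa_s}.$$

By diagonal dominance, $0\preceq K\preceq\operatorname{Diag}(\kappa)$. Hence $K\operatorname{Diag}(\kappa)^{-1}K\preceq K$, and so $D_l\ge0$. Also $D_0=D_r=0$. Summation by parts gives

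$$-\sum_{l=0}^{r-1}\zeta_l(D_{l+1}-D_l)=\sum_{l=1}^{r-1}(\zeta_l-\zeta_{l-1})D_l\ge0.$$

Thus $\mathcal P_h(\beta)\ge\frac1h\sum_s\mathcal F(\kappa_s)$. Since $\kappa_s=2\beta^2\lim_nV_i$ for $i$ in block $s$, it follows that $P_h\ge P_*S_h$. Now let $h\to\infty$. ∎

### 4.3 The Relaxation $\mathcal E_n$

The dual solution in the next proof is suggested by Lehner's formula [16]. The passage through bounded rank follows an idea of [17].

**Lemma 9** *For every $\varepsilon>0$, w.h.p. $\langle J,Y\rangle\le(S+\varepsilon)n$ for all $Y\in\mathcal E_n$.*

**Proof:** Consider the Gaussian case and fix $h$. Define

$$a_j=\sqrt{V_j}+\frac1n\sum_i\frac{\sigma_{ij}^2}{\sqrt{V_i}}.$$

These numbers are bounded and constant on blocks, and $\sum_ja_j=2\sum_j\sqrt{V_j}$. Fix the $h$ values of $\rho$, and let $\Sigma$ contain all vectors with these block means. Lemma 7 and the Cauchy–Schwarz inequality on each block give

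$$\mathbb E\sup_{z\in\Sigma}z^T\tilde Jz\le2\sum_i\sqrt{u_i\rho_i}\le\sum_i\Big(\frac{u_i}{\sqrt{V_i}}+\rho_i\sqrt{V_i}\Big)=\sum_ja_j\rho_j.$$

The supremum is an $O(\sqrt n)$-Lipschitz function of independent standard normals. By Gaussian concentration, $z^T(\tilde J-\operatorname{Diag}(a))z\le o(n)$ uniformly on $\Sigma$.

For any $\eta>0$, every $z$ with $|z|^2=n$ lies within $\eta\sqrt n$ of one of boundedly many such sets $\Sigma$: round each $\sqrt{\rho_i}$ down to a multiple of $\eta$. As $\|\tilde J\|=O(1)$, we conclude that $\tilde J\preceq\operatorname{Diag}(a)+o(1)I$. Hence $\langle\tilde J,Y\rangle\le(S_h+o(1))n$ on $\mathcal E_n$. Taking $h$ large settles the Gaussian case.

For general weights, fix $d$ and a finite $d^{-1/2}$-net of the unit sphere of $\mathbb R^d$. Let $\mathcal Y$ be the set of Gram matrices of $n$-tuples from this net, so that $|\mathcal Y|=e^{O_d(n)}$. Given unit vectors $y_i$, map them to vectors $w_i\in\mathbb R^d$ by a matrix with independent $N(0,1/d)$ entries. Let $\bar w_i$ be a net point nearest to $w_i/|w_i|$. Then $\mathbb E\langle w_i,w_j\rangle=Y_{ij}$ and $\mathbb E|w_i-\bar w_i|^2\le6/d$. By (4),

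$$\max_{Y\in\mathcal E_n}\langle J,Y\rangle\le\max_{Y\in\mathcal Y}\langle J,Y\rangle+O(\|J\|n/\sqrt d).$$

Take $d$ large, and apply Lemma 5 and the Gaussian case. ∎

We now match this bound by a matrix whose off-diagonal entries are all small. The construction is modeled on the weighted Alon–Boppana argument [19].

**Lemma 10** *For every $\varepsilon>0$ and $\theta<1/2$ there is a constant $C$ such that w.h.p. some $Y\in\mathcal E_n$ satisfies*

$$\langle J,Y\rangle\ge(S-\varepsilon)n,\qquad\|Y\|\le C,\qquad|Y_{ij}|\le\tfrac12n^{-\theta}\quad(i\ne j).$$

**Proof:** Fix large integers $h$ and $L$. The constants below may depend on them. Put $A_{ij}=J^h_{ij}/\sqrt{V_i}$. Let $M_k(i,j)$ be the sum of $A_{i_0i_1}\cdots A_{i_{k-1}i_k}$ over all paths $i=i_0,\dots,i_k=j$ with distinct vertices, so that $M_0=I$. Define

$$M=L^{-1/2}\sum_{k=0}^{L-1}M_k,\qquad Y^\circ=MM^T.$$

*Norm.* Following [1], color the indices independently and uniformly with colors $0,\dots,k$, and let $\Pi_t$ be the coordinate projection onto color $t$. Then $M_k$ is $(k+1)^{k+1}$ times the average of $\Pi_0A\Pi_1\cdots A\Pi_k$ over the colorings. Hence $\|M_k\|\le(k+1)^{k+1}\|A\|^k$, and w.h.p. $\|Y^\circ\|=O(1)$.

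*Means.* A product of entries of $J^h$ has mean zero unless each of its edges occurs at least twice. Two paths that start at $i$ and have the same edges coincide. Also $\sum_j\mathbb EA_{ij}^2=1-O(1/n)$, even if boundedly many $j$ are omitted. Therefore $\mathbb EY^\circ_{ii}=1+O(1/n)$.

For $i\ne j$, a term of $J^h_{ij}Y^\circ_{ij}$ consists of the edge $ij$, a path from $i$, and a path from $j$ with the same last vertex. For its mean to be nonzero, the paths must have the same edges apart from $ij$, and at least one of them must contain $ij$. They cannot both contain it, since paths with the same edges and the same last vertex have the same first vertex. So one path is the edge $ij$ followed by the other path. This gives

$$\mathbb E\,J^h_{ij}Y^\circ_{ij}=\Big(1-\frac1L\Big)\frac{\sigma_{ij}^2}n\Big(\frac1{\sqrt{V_i}}+\frac1{\sqrt{V_j}}\Big)\big(1+O(1/n)\big).$$

Summing over $i\ne j$ yields $\mathbb E\langle J^h,Y^\circ\rangle=(1-1/L)S_hn+o(n)$.

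*Fluctuations.* Let $T_{ij}$ be a sum, over the walks of a fixed length $m\ge1$ from $i$ to $j$, of the product of the entries of $J^h$ along the walk, with bounded deterministic coefficients. We claim that

$$\operatorname{Var}T_{ii}=O(1/n),\qquad\mathbb ET_{ij}^p=O(n^{-p/2})\quad(i\ne j,\ p\text{ even and fixed}).\tag{11}$$

Two closed walks contribute to the variance only if they share an edge and together use each of their edges at least twice. Their union then has at most $m$ edges. If it had $m$ vertices other than $i$, it would be a tree with each edge used exactly twice. But a closed walk on a tree uses each edge an even number of times, so the shared edge would be used at least four times. Hence there are $O(n^{m-1})$ terms, each of size $O(n^{-m})$.

For the second bound, take $p$ walks from $i$ to $j$ that together use each of their edges at least twice. Suppose that they visit $r$ vertices other than $i$ and $j$. Their union has a spanning forest with $r$ edges and two trees, one containing $i$ and the other $j$. Every walk uses an edge outside this forest, so $pm\ge2r+p$. The total contribution is $O(n^{r-pm/2})=O(n^{-p/2})$. This proves (11).

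Up to additive constants, each entry of $Y^\circ$ and of $J^hY^\circ$ is a sum of boundedly many expressions $T_{ij}$. It follows that $\mathbb E\sum_i(Y^\circ_{ii}-1)^2=O(1)$ and $\operatorname{Var}\langle J^h,Y^\circ\rangle=O(n)$. Taking $p$ large and using a union bound, w.h.p. $|Y^\circ_{ij}|\le\frac14n^{-\theta}$ for all $i\ne j$.

*Normalization.* Let $w_i$ be row $i$ of $M$. If $|w_i|^2\ge1/2$, put $y_i=w_i/|w_i|$. Otherwise let $y_i$ be a new unit vector orthogonal to all the other vectors. The Gram matrix $Y$ of the $y_i$ has $\|Y\|\le2\|Y^\circ\|+1$ and $|Y_{ij}|\le2|Y^\circ_{ij}|$ for $i\ne j$. Since $|y_i-w_i|^2\le6(Y^\circ_{ii}-1)^2$, inequality (4) gives $\langle J^h,Y\rangle=\langle J^h,Y^\circ\rangle+o(n)$. For $h$ and $L$ large enough, this proves the lemma. ∎

### 4.4 The Lasserre Relaxations

Let $\mathcal E_n^t$ be the set of matrices $\tilde{\mathbb E}xx^T$, where $\tilde{\mathbb E}$ is a level-$t$ functional for the equations $x_i^2=1$. We use the following case of the Planted Boolean Vector theorem of Ghosh et al. [11].

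*There is $\delta_0>0$ such that, if $\Pi$ is the orthogonal projection onto a uniformly random subspace of $\mathbb R^n$ of dimension $\lceil n^{3/4}\rceil$ and $t=\lfloor n^{\delta_0}\rfloor$, then w.h.p. some $Y'\in\mathcal E_n^t$ has $\langle\Pi,Y'\rangle=n$.*

Since $\operatorname{tr}Y'=n$, the range of $Y'$ lies in the subspace. The eigenspaces of our matrix are not uniformly distributed, so we construct a suitable subspace by a coupling.

**Lemma 11** *Let $\varepsilon>0$ and $t=\lfloor n^{\delta_0}\rfloor$. In the Gaussian case, w.h.p. some balanced $Y'\in\mathcal E_n^t$ has $\langle J,Y'\rangle\ge(S-\varepsilon)n$.*

**Proof:** Take $h$ large. By Lemma 10, w.h.p. there is $Y\in\mathcal E_n$ with $\|Y\|=O(1)$ and $\langle\tilde J,Y\rangle\ge(S-\varepsilon/2)n$. On the exceptional event, put $Y=I$. Let $d=\lceil n^{3/4}\rceil$. Given $\tilde J$ and $Y$, let $\Xi$ be an $n\times d$ matrix with independent $N(0,Y)$ columns.

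Let $H$ be symmetric with $\|H\|=O(1)$, and let $w\in\mathbb R^d$ be a unit vector. By the Hanson–Wright inequality, $w^T\Xi^TH\Xi w$ differs from $\langle H,Y\rangle$ by more than $\eta n$ with probability at most $2e^{-c(\eta)n}$. A union bound over a net of $9^d=e^{o(n)}$ unit vectors gives

$$\big\|\Xi^TH\Xi-\langle H,Y\rangle I\big\|=o(n).\tag{12}$$

Let $\Xi_s$ consist of the $n_s$ rows of $\Xi$ in block $s$. Applying (12) to the projection onto that block gives $\|\Xi_s^T\Xi_s-n_sI\|=o(n)$. The same estimate holds for the blocks $\Theta_s$ of an independent $n\times d$ matrix $\Theta$ of standard normals. Comparing polar decompositions, we find orthogonal matrices $O_s$ with $\|\Xi_s-O_s\Theta_s\|=o(\sqrt n)$. Let $O$ be their direct sum.

Let $U$ be a uniformly random block-diagonal orthogonal matrix, independent of everything else, and put

$$J'=U\tilde JU^T,\qquad\Theta'=UO\Theta.$$

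Then $J'$ has the law of $\tilde J$. The matrix $UO$ is independent of $\Theta$, so $\Theta'$ has the law of $\Theta$, and its range is a uniformly random subspace. By (12) with $H=\tilde J$,

$$\big\|\Theta'^TJ'\Theta'-\langle\tilde J,Y\rangle I\big\|=o(n),\qquad\text{while}\qquad\big\|\Theta'^T\Theta'-nI\big\|=o(n).$$

Hence every unit vector $z$ in the range of $\Theta'$ has $z^TJ'z\ge S-\varepsilon/2-o(1)$.

By the theorem of [11], w.h.p. this subspace contains the range of some $Y'\in\mathcal E_n^t$, and then $\langle J',Y'\rangle\ge(S-\varepsilon/2-o(1))n$. The maximum over $\mathcal E_n^t$ has the same law for $J'$ and $\tilde J$, and $\|J-\tilde J\|=O(1/h)$. Finally, $\mathcal E_n^t$ is compact and invariant under sign changes, so Lemma 6 provides a balanced maximizer for $J$. ∎

## 5 Asymptotic Results

### 5.1 Optimal Layouts and SDP Bounds

We can now prove the two main theorems. The constants $S$ and $P$ are given by (3) and (10), and they depend only on $\nu$.

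**Theorem 1** *Under (A1) and (A2),*

$$z^*=Z-\tfrac14(P+o(1))\,n^{5/2},\qquad\text{where }P_*S\le P\le\sqrt{2/\pi}\,S.$$

*Every optimal layout agrees with a nested layout on all but $o(n^2)$ pairs.*

**Proof:** By Lemmas 3(ii) and 8, no layout has gain above $P+o(1)$. By Lemmas 2 and 8, some nested layout has gain $P-o(1)$. Since $z^*\le Z$, the last statement follows from Lemma 3(iii). ∎

**Theorem 2** *Assume (A1) and (A2), and fix $0<\theta<1/2$. If $\mathcal X$ is $\mathcal X_n$, $\mathcal X_n^\triangle$, or $\mathcal X_n^k$ with $k\le n^\theta$, then*

$$z(\mathcal X)=Z-\tfrac14(S+o(1))\,n^{5/2}$$

*and*

$$\frac{z^*-z(\mathcal X)}{z^*}=\frac{S-P+o(1)}{2\mu\sqrt n\int_0^1r\Lambda(r)\,dr}.$$

*In the Gaussian case, the same holds for $\mathcal X=\mathrm{Las}_n^t$ with $1\le t\le n^{\delta_0}$. In particular, w.h.p. none of these relaxations is exact.*

**Proof:** All these sets lie in $\mathcal X_n$, where the gain is at most $S+o(1)$ by Lemmas 3(i) and 9.

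Conversely, the matrix $Y$ of Lemma 10 is balanced, because $\operatorname{imb}(Y)^2\le n\|Y\|$. By Lemma 4, $X(Y)\in\mathcal X_n^k$ for all $k\le n^\theta$. By Lemma 2, its gain is at least $S-\varepsilon-o(1)$.

For the Lasserre hierarchy, note that the substitution (5) is linear and turns each equation in (1) into an equation $x_c^2=1$. It therefore takes a level-$t$ functional in $x$ to a level-$t$ functional for (1). Thus $X(Y')\in\mathrm{Las}_n^t$ for the matrix $Y'$ of Lemma 11, and Lemma 2 applies again.

Finally, (6) gives

$$\mathbb EZ=\frac\mu2\sum_{a<b<c}(\ell_a+\ell_b)+O(\mu n^2)=(1+o(1))\frac{\mu n^3}2\int_0^1r\Lambda(r)\,dr.$$

Both the standard deviation of $Z$, which is $O(n^2)$, and the difference $Z-z^*$ are $o(\mu n^3)$. This gives the formula for the relative gap, and $S>P$ by Theorem 1. ∎

For example, suppose that the lengths and the weights are uniformly distributed on intervals starting at zero. After scaling, $\mu=\sqrt3$, $\Lambda(r)=r^2/2$, and

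$$S=\int_0^1r^2\sqrt{1-4r/5}\,dr=0.2071\ldots$$

With the numerical value of $P_*$, the relative gap is asymptotic to $\gamma/\sqrt n$ for a constant $0.096<\gamma<0.114$. At $n=30$ this expression is about $2\%$. The gaps of $\mathcal X_n$ on the five new 30-facility instances of [4] range from $1.6\%$ to $2.3\%$. Those instances do not follow our model exactly, so the comparison concerns only the order of magnitude.

### 5.2 Branch-and-Bound

A *branching tree* is a binary tree in which each internal node selects an entry of $X$, and its two children fix that entry to $1$ and to $-1$. This includes branching on betweenness. It also includes branching on an ordering variable, once a reference pair has been oriented by symmetry. The bound at a leaf is the minimum of $f$ over the matrices in $\mathcal X_n^k$ that satisfy the equations on its branch. The tree may depend on the instance in any way.

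**Theorem 3** *Assume (A1) and (A2), fix $0<\theta<1/2$, and let $k\le n^\theta$. For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. every branching tree with at most $2^{\delta n}$ leaves has a leaf with bound at most $z(\mathcal X_n)+\varepsilon n^{5/2}$. In particular, w.h.p. every branching tree that proves optimality has $2^{\Omega(n)}$ leaves.*

**Proof:** Take $Y$ from Lemma 10 and fix a tree. Choose $x\in\{\pm1\}^n$ uniformly, and follow $X(xx^T)$ down to a leaf. The equations at a leaf have the form $x_jx_l=\pm1$. Let $F$ be the set of indices that occur in such equations with $j\ne l$. The leaf is reached with probability at most $2^{-|F|/2}$. Hence $|F|\le4\delta n$ except with probability $2^{-\delta n}$.

Given the leaf and the subvector $x_F$, the other coordinates of $x$ are independent fair signs. The inequalities of Jensen and Doob give

$$\mathbb E\max_m\Big|\sum_{i\in F,\ i\le m}x_i\Big|^2\le\mathbb E\max_m\Big|\sum_{i\le m}x_i\Big|^2\le4n.$$

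So for large $n$ we can fix $x$ such that $|F|\le4\delta n$ and all the partial sums on the left are at most $3\sqrt n$ in absolute value.

For $i\in F$, replace $y_i$ by $x_iu$, where $u$ is a new unit vector orthogonal to all the $y_j$. Let $Y'$ be the new Gram matrix. Then $X(Y')\in\mathcal X_n$ satisfies the equations of the leaf. It also lies in $\mathcal L_n^k$: use the signs from the proof of Lemma 4 outside $F$, and use $x_F$ times an independent fair sign on $F$.

We have $\operatorname{imb}(Y')\le3\sqrt n+\sqrt{n\|Y\|}$, so $Y'$ is balanced. By (4), $\langle J,Y'\rangle\ge\langle J,Y\rangle-O(\sqrt\delta\,n)$. For small $\delta$, Lemma 2 and Theorem 2 give the first statement. The second follows by taking $\varepsilon<(S-P)/4$. ∎

### 5.3 Linear Relaxations

Local inequalities add nothing to the semidefinite constraint at this order. They also cannot replace it.

**Theorem 4** *Under (A1) and (A2), there is $\gamma_0>0$, depending only on $\nu$, such that for each fixed $k\ge3$, w.h.p. $z(\mathcal L_n^k)\le(1-\gamma_0/k)z^*$.*

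**Proof:** Let $Y$ have unit diagonal and all other entries equal to $-1/(2k)$. Then $X(Y)\in\mathcal L_n^k$ by Lemma 4, and (6) gives

$$Z-f(X(Y))=\frac1{4k}\sum_{a<b<c}(\ell_bc_{ac}-\ell_ac_{bc}).$$

The sum has standard deviation $O(n^2)$. Its mean is $\mu\sum_{a<b<c}(\ell_b-\ell_a)$, which has order $\mu n^3$ because $Q$ is strictly increasing. Since $z^*=(1+o(1))Z$ also has order $\mu n^3$, the result follows. ∎

### 5.4 Instances with Equal Lengths

The order of the upper bound on the gap does not depend on (A1). For arbitrary lengths in $(0,1]$ and arbitrary weights $c_{ij}=\mu+g_{ij}$ with $\mu\ge0$, the nested layout with $x_i=(-1)^i$ has $\Delta\le n$. Lemma 1 therefore gives the deterministic estimate

$$z^*-z(\mathcal X_n)\le\mu n+\tfrac12\|G\|n^2.\tag{13}$$

We finish by showing that this order is also attained for minimum linear arrangement.

**Theorem 5** *Assume (A2), and let all lengths equal $1$. Then w.h.p.*

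$$\tfrac1{20}n^{5/2}\le z^*-z(\mathcal X_n^\triangle)\le z^*-z(\mathcal X_n)=O(n^{5/2}).$$

**Proof:** The upper bound follows from (13). Put $J=G/\sqrt n$. Let $\bar X$ be the average of all layout matrices, so that $f(\bar X)=\mu(n^3-n)/6+o(n^{5/2})$.

For a layout, let $x^m\in\{\pm1\}^n$ equal $1$ exactly on its first $m$ facilities. The cost of the layout is

$$\sum_{m=1}^{n-1}\sum_{i<j}c_{ij}\frac{1-x_i^mx_j^m}2=f(\bar X)-\frac{\sqrt n}4\sum_{m=1}^{n-1}(x^m)^TJx^m+o(n^{5/2}),$$

where the error term does not depend on the layout. Let $\varphi$ be the standard normal density, and define $\xi_m$ by $\Pr(\gamma_1>\xi_m)=m/n$. If $x$ has $m$ positive entries, then

$$\sum_i\gamma_ix_i\le\sum_i|\gamma_i-\xi_m|+\xi_m(2m-n),$$

and the right-hand side has mean $2n\varphi(\xi_m)$. By Lemmas 5 and 7, the maximum of $x^TJx$ over these $x$ has mean at most $4n\varphi(\xi_m)+O(n^{5/6})$ and variance $O(n)$. As $\frac1n\sum_m\varphi(\xi_m)\to\int\varphi^2=1/(2\sqrt\pi)$, we obtain

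$$z^*\ge f(\bar X)-\Big(\frac1{2\sqrt\pi}+o(1)\Big)n^{5/2}.\tag{14}$$

Next, apply Lemma 10 with $S=2$ and $\theta=1/4$ to obtain $Y$ and its vectors $y_i$. With orthonormal vectors $e_i$, define

$$u_{ij}=\tfrac1{\sqrt3}\big[(y_i-y_j)\oplus(y_i\wedge y_j)\oplus Y_{ij}(e_i-e_j)\big],$$

where $\langle a\wedge b,a'\wedge b'\rangle=\langle a,a'\rangle\langle b,b'\rangle-\langle a,b'\rangle\langle b,a'\rangle$. For distinct $i,j,k$,

$$\langle u_{ki},u_{kj}\rangle=\tfrac13(1+2Y_{ij}-Y_{ki}-Y_{kj}).$$

Hence the Gram matrix $X'$ of the $u_{ij}$ satisfies (2). For $Y=I$ the same construction gives $\bar X$, and its orthonormal wedge components show that $\bar X\succeq I/3$. For our $Y$, all entries of $X'-\bar X$ are $O(n^{-1/4})$.

Let $X$ be $(1-\varepsilon)X'+\varepsilon\bar X$ with its diagonal reset to $1$. For large $n$ it is positive semidefinite, so $X\in\mathcal X_n$.

A triangle inequality has positive slack at a layout exactly when the layout shows a given sign pattern, or its negative, on three pairs. If some layout does so, the slack at $\bar X$ is at least $1/720$, because only six facilities are involved. The inequality then holds at $X$ for large $n$. If no layout does so, the pattern is a directed triangle, and the inequality follows from (2). Thus $X\in\mathcal X_n^\triangle$.

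Put $r_i=\sum_{k\ne i}Y_{ik}$, so that $\sum_ir_i^2=O(n)$. Since $\Delta=0$ for equal lengths, Lemma 1 and (4) give

$$f(\bar X)-f(X)=\frac{1-\varepsilon}6\sum_{i<j}g_{ij}\big((2n-2)Y_{ij}-r_i-r_j\big)\ge\Big(\frac{(1-\varepsilon)(2-\varepsilon)}6-o(1)\Big)n^{5/2}.$$

As $\frac13-\frac1{2\sqrt\pi}>\frac1{20}$, the theorem follows from (14) when $\varepsilon$ is small. ∎

We have not determined the constant in the gap when the length distribution has atoms, and the statement on the Lasserre hierarchy in Theorem 2 remains open for non-Gaussian weights.

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42:844–856, 1995.

[2] A.R.S. Amaral. A new lower bound for the single row facility layout problem. *Discrete Appl. Math.*, 157:183–190, 2009.

[3] M.F. Anjos, A. Kennings, and A. Vannelli. A semidefinite optimization approach for the single-row layout problem with unequal dimensions. *Discrete Optim.*, 2:113–122, 2005.

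[4] M.F. Anjos and A. Vannelli. Globally optimal solutions for large single-row facility layout problems. Manuscript, University of Waterloo, May 2006.

[5] A. Barra, P. Contucci, E. Mingione, and D. Tantari. Multi-species mean field spin glasses. Rigorous results. *Ann. Henri Poincaré*, 16:691–708, 2015.

[6] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[7] R.E. Burkard and U. Fincke. Probabilistic asymptotic properties of some combinatorial optimization problems. *Discrete Appl. Math.*, 12:21–29, 1985.

[8] P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:215–222, 2006.

[9] A. Dembo, A. Montanari, and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.*, 45:1190–1217, 2017.

[10] J. Díaz, J. Petit, M. Serna, and L. Trevisan. Approximating layout problems on random graphs. *Discrete Math.*, 235:245–253, 2001.

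[11] M. Ghosh, F.G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In *Proc. 61st IEEE FOCS*, 2020.

[12] P. Hungerländer and F. Rendl. A computational study and survey of methods for the single-row facility layout problem. *Comput. Optim. Appl.*, 55:1–20, 2013.

[13] A. Janfaza and M. Qaempanah. Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378, 2026.

[14] J.J. Kanet. Minimizing variation of flow time in single machine systems. *Management Sci.*, 27:1453–1459, 1981.

[15] J.B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11:796–817, 2001.

[16] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121:453–486, 1999.

[17] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. In *Proc. 48th ACM STOC*, 2016.

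[18] D. Panchenko. The free energy in a multi-species Sherrington–Kirkpatrick model. *Ann. Probab.*, 43:3494–3513, 2015.

[19] N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In *Proc. 29th ACM-SIAM SODA*, 2018.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
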